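# Size-Stability of Pairwise Message-Passing GNNs in Larger and Sparser Test Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Kutyniok and Ribeiro proved that their pairwise message-passing embeddings converge to a graphon limit at rate $\sqrt{\log N/N}$ on dense test graphs with $N$ nodes. This work extends that theorem to sparse test graphs, with optimal rates. We first show that their normalization stops converging when the degree scale $d$ is $O(\sqrt N)$. We then remove this barrier, for every Lipschitz network and every measurable graphon with degrees bounded below, by adding layers of the same architecture. For any $\alpha>0$ and $d\ge N^\alpha$, a fixed number of added layers gives convergence at rate $\sqrt{\log N/d}$, uniformly over node pairs. For all $d\ge C\log N$, a growing number gives root-mean-square convergence to the original limit at rate $d^{-1/2}$. No estimator improves either rate in general. The same layers recover the link probabilities.

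## 1 Introduction

An inductive link predictor is trained on one graph and deployed on another. Zhou, Kutyniok and Ribeiro [1] studied the out-of-distribution (OOD) case in which the test graph is much larger than the training graphs. They showed that structural node embeddings can become useless for this task, and proposed a network for pairwise embeddings, gMPNN$^{\bullet\bullet}$. Their main positive result [1, Theorem 2] is that these embeddings approach those of a continuous network, cMPNN$^{\bullet\bullet}$, at rate $\sqrt{\log N/N}$.

That theorem needs any two nodes to have a constant fraction of the graph as common neighbors. In large networks, most pairs have none. This leads to three questions. *Can pairwise embeddings remain size-stable when the test graph is also sparse? At what rate? Can they reach the true link probabilities?*

*Node embeddings.* For node embeddings, convergence is known down to logarithmic degree [3]. A node only needs many neighbors to average over.

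*Pairwise embeddings.* Pairs are harder, because common-neighbor counts concentrate only when $d\gg\sqrt N$. Keriven, Bietti and Vaiter [4, Section 3] meet the same obstacle for another network with pair-indexed states. They obtain the rate $\sqrt{N\log N}/d$ and leave logarithmic degrees to future work.

**Contributions.**

1. We determine the sparse rate of the normalization in [1]. It is $\sqrt N/d$ up to a logarithmic factor (Proposition 2).
2. We filter this normalization with further gMPNN$^{\bullet\bullet}$ layers. This gives the uniform rate $\sqrt{\log N/d}$ at every polynomial degree (Theorem 1). It also gives the root-mean-square rate $d^{-1/2}$, to the limit of [1], down to logarithmic degree (Theorem 2). No smoothness, rank or common-neighbor assumption is needed.
3. We prove that the filter layers converge to the graphon itself (Theorem 3). In [1, Lemma 2], the graphon is only shown to be a stationary point of one network.
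4. We prove matching lower bounds. We also show that Theorem 1 needs polynomial degrees, and that Theorem 2 cannot hold uniformly over pairs (Theorem 4).

## 2 Preliminaries

**Random graph model.** We add a density parameter to the model of [1]. Proofs are in the Appendix.

**Definition 1 (Sparse random graph model).** Let $(\mathcal X,\mu)$ be a probability space. Let $W:\mathcal X^2\to[0,1]$ be symmetric and measurable, with $\int W(x,z)\,d\mu(z)\ge d_{\min}>0$ for all $x$. Let $f:\mathcal X^2\to\mathbb R^{F_0}$ be bounded, symmetric and measurable. Given $N\ge2$ and $\rho\in(0,1]$, draw $X_1,\dots,X_N$ independently from $\mu$. Join each pair $i<j$ independently with probability $\rho W(X_i,X_j)$. We write $A$ for the adjacency matrix, $\hat A=A/\rho$, and $d=N\rho$.

The setting of [1] is $\rho=1$ and $f\equiv1$. Throughout, $N$ and $\rho$ refer to the test graph, and the network has been learned independently of that graph. As in [4], $\rho$ is known.

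### 2.1 The random walk on node pairs

Let $U$ be either $W$ on $(\mathcal X,\mu)$, or $\hat A$ on $\{1,\dots,N\}$ with the uniform probability measure. Kernels are multiplied by $(gh)(x,y)=\int g(x,z)h(z,y)\,dz$, integrating against the relevant measure. Put $d_U(x)=\int U(x,z)\,dz$ and $c_U=U^2$. With $0/0=0$, define

$$
(P_Ug)(x,y)=\frac{(Ug+gU)(x,y)}{d_U(x)+d_U(y)},\qquad
\sigma_U(x,y)=(P_UU)(x,y)=\frac{2c_U(x,y)}{d_U(x)+d_U(y)}.
$$

The Markov operator $P_U$ moves one end of a pair along an edge. The kernel $\sigma_U$ is the Sørensen–Dice similarity of two neighborhoods, rescaled by the density.

### 2.2 Pairwise embeddings with a filtered normalization

**Definition 2 (Filtered gMPNN$^{\bullet\bullet}$ and cMPNN$^{\bullet\bullet}$).** Let $\Theta=(\Phi^{(t)},\Psi^{(t)})_{t=1}^T$ consist of Lipschitz message and update functions. Fix $\kappa>0$ and a polynomial $r$, called the *filter*. The *normalizer* is $\nu_U=r(P_U)\sigma_U$. Start from $f^{(0)}=f$, evaluated at $(X_i,X_j)$ on a graph. Writing $g=f^{(t-1)}$, set

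$$
M^{(t)}(x,y)=\frac{\int\big[U(y,z)\Phi^{(t)}(g(x,y),g(x,z))+U(x,z)\Phi^{(t)}(g(x,y),g(y,z))\big]dz}{d_U(x)+d_U(y)},
$$

$$
f^{(t)}=\Psi^{(t)}\Big(f^{(t-1)},\ \frac{M^{(t)}}{\max(\nu_U,\kappa)}\Big).
$$

The output is $\Theta^r_U=f^{(T)}$. We write $\Theta_W$ for $\Theta_W^r$ with $r=1$.

For $r=1$ and $\rho=1$, dividing the mean message $M^{(t)}$ by $\sigma_U$ gives exactly the aggregation of [1, Definitions 9 and 10]. That paper assumes $c_W\ge d_{\rm cmin}>0$ and works on the event $c_A\ge d_{\rm cmin}/2$. There, a floor $\kappa\le d_{\rm cmin}/2$ is inactive, so $\Theta_W$ is the limit in [1].

Filtering requires no new kind of layer.

**Proposition 1.** On graphs without isolated nodes, $\Theta^r_{\hat A}$ is computed by a gMPNN$^{\bullet\bullet}$ of [1, Definition 10] with $1+\deg r+T$ Lipschitz layers. Its input is $f$ together with the indicator that a pair has a common neighbor. Its functions do not depend on $N$, and depend on $\rho$ only through a factor $1/\rho$ in the normalizer.

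In the setting of [1], the indicator equals the all-ones input with high probability.

We measure convergence by

$$
\delta_\infty=\max_{i\ne j}\|\Theta^r_{\hat A}(i,j)-\Theta^r_W(X_i,X_j)\|_\infty,\qquad
\delta_2^2=\frac1{N^2}\sum_{i,j}\|\Theta^r_{\hat A}(i,j)-\Theta_W(X_i,X_j)\|_\infty^2 .
$$

Thus $\delta_\infty$ compares a network with its own continuous version, and $\delta_2$ compares it with the unfiltered one.

The constants $C_0,C_1$ depend only on $d_{\min}$. A constant $C$ may also depend on $\Theta,\kappa,\|f\|_\infty$, and $C_r$ may additionally depend on the filter. For a failure probability $p\in(0,1/2]$, let $\ell=\log(N/p)$.

## 3 Size-stability of common-neighbor normalization and its drawbacks

Let $\Theta^\circ$ be the one-layer network with $f\equiv1$, $\Phi\equiv1$, $\Psi(u,v)=1/\max(v,1)$ and $\kappa=1/4$. Unless both nodes are isolated, it outputs its normalizer clipped to $[1/4,1]$.

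**Proposition 2.** Let $r=1$.

(a) If $d\ge C_0\ell$, then $\delta_\infty\le C\sqrt{N\ell}/d$ with probability at least $1-p$.

(b) For $\Theta^\circ$ and $W\equiv1/2$, if $N\to\infty$ and $\rho\to0$, then $\liminf\,\mathbb E\delta_2^2/\min(1,N/d^2)>0$.

At $\rho=1$, part (a) is [1, Theorem 2], up to the values of the constants. That theorem must be read for $i\neq j$: when $W\equiv1/2$, we have $\sigma_A(i,i)=1$ and $\sigma_W=1/2$. Part (b) shows that no better analysis can take the unfiltered network below degree $\sqrt N$.

## 4 Size-stability of *filtered* pairwise embeddings and its advantages

### 4.1 Convergence as test graphs become larger and sparser

Our first theorem concerns a fixed network.

**Theorem 1 (Uniform OOD convergence at polynomial degree).** Let $r(\lambda)$ be divisible by $\lambda^m$, where $m\ge1$, and let $d\ge C_0\ell$. With probability at least $1-p$,

$$
\delta_\infty\le C_r\left(\sqrt{\frac{\ell}{d}}+\frac{N}{d^{1+m/2}}\right).
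$$

In particular, $\delta_\infty\le 2C_r\sqrt{\ell/d}$ if also $d\ge N^{2/(m+1)}$.

This is the bound of [1] with the degree in place of the number of nodes. The filter may change the limit, however, and $C_r$ may grow exponentially with its depth. The following filters resolve both issues.

**Lemma 1.** For integers $m,n\ge1$ and $\tau=1/(2n)$, there is an explicit polynomial $r=r_{\tau,m}$ of degree less than $m/\tau$ such that, on $[-1,1]$,

$$
0\le r(\lambda)\le\min\{1,(|\lambda|/\tau)^m\},\qquad |\lambda|\,(1-r(\lambda))\le3\tau .
$$

**Theorem 2 (OOD convergence to the original limit at logarithmic degree).** Let $r=r_{\tau,m}$, $d\ge2C_0\log N$, and $\beta:=C_1/(\tau\sqrt d)\le1/2$. Then

$$
(\mathbb E\delta_2^2)^{1/2}\le C\Big(\tau+\beta^m\frac{\sqrt N}{d}\Big),
$$

where $C$ does not depend on $\tau$ or $m$. In particular, $n=\lfloor\sqrt d/(4C_1)\rfloor$ and $m=\lceil\log_2N\rceil$ give

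$$
(\mathbb E\delta_2^2)^{1/2}\le C/\sqrt d
$$

with $O(\sqrt d\log N)$ added layers.

The filter does not have to be learned. It can also be held fixed: if $d\ge N^\alpha$ and $m\ge1/\alpha$, the error is at most $C\tau+o(1)$.

### 4.2 Convergence to the link probabilities

When $r(0)=0$, the filter layers can also compute

$$
\hat W=r(P_{\hat A})\hat A=(r/\lambda)(P_{\hat A})\,\sigma_{\hat A}.
$$

The resulting link predictor $\rho\hat W=r(P_A)A$ does not use $\rho$. Let $\lambda_a$ be the eigenvalues of $W$ as an integral operator, and put

$$
\omega_W(\tau)^2=\sum_a\min(\lambda_a^2,\tau^2).
$$

By dominated convergence, $\omega_W(\tau)\to0$ as $\tau\to0$, for every graphon.

**Theorem 3.** For $r=r_{\tau,m}$, we have $\|r(P_W)W-W\|_{L^2}\le C\omega_W(\tau)$. Under the hypotheses of Theorem 2, and with $\hat W$ clipped to $[0,1]$,

$$
\Big(\mathbb E\frac1{N^2}\sum_{i,j}|\hat W_{ij}-W(X_i,X_j)|^2\Big)^{1/2}\le C\Big(\omega_W(\tau)+\beta^m\sqrt{N/d}\Big).
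$$

**Implications for stochastic block models (SBMs).** An SBM is a graphon that is constant on the products of finitely many blocks of positive measure. For these models, a fixed filter has no bias.

**Corollary 1.** For every SBM satisfying Definition 1 and every $\alpha>0$, there is a filter $r$ such that $\Theta_W^r=\Theta_W$ for all $\Theta$ and the following holds. If $d\ge\max(N^\alpha,C_0\ell)$, then with probability at least $1-p$,

$$
\delta_\infty+\max_{i,j}|\hat W_{ij}-W(X_i,X_j)|\le C_r\sqrt{\ell/d}.
$$

This includes the SBMs with isomorphic blocks on which node embeddings fail [1, Corollary 2].

### 4.3 The hardness of faster convergence

Here an *estimator* is any function of the graph. It may depend on $W$ and $\rho$. Each graphon below takes values in $[1/4,3/4]$ and satisfies $\Theta^\circ_W=\sigma_W$.

**Theorem 4.** There is an absolute constant $c>0$ such that the following hold as $N\to\infty$.

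(a) *Both rates are optimal.* There is a graphon for which, if $d\ge\log N$, every estimator of $(\sigma_W(X_i,X_j))_{i\ne j}$ has expected mean-square error at least $c/d$. Its maximum error is at least $c\sqrt{\log N/d}$ with probability tending to one. For every $m$, some filter divisible by $\lambda^m$ leaves this limit unchanged.

(b) *Theorem 2 has no uniform version.* There is a graphon for which, if $d=o(\sqrt N)$, every estimator of $(\sigma_W(X_i,X_j))_{i\ne j}$ has maximum error at least $1/16$ with probability at least $c-o(1)$.

(c) *Fixed depth needs polynomial degree.* Let the $X_i$ be uniform signs, $W(s,s')=1/2+ss'/4$, $f\equiv1$, and $d=N^{o(1)}$. For any fixed $\Theta$ and $r$, the laws of $\Theta^r_{\hat A}(1,2)$ given $X_1=X_2$ and given $X_1\neq X_2$ have total variation distance $o(1)$.

## 5 Further Related Work

**Convergence of GNNs.** Convergence of networks with node-indexed states is studied in [2, 3, 6, 7, 8]. Our layer-by-layer error recursion follows [1, 2]. Smoothing the input of a pair-indexed network is also an existing idea. Keriven, Bietti and Vaiter [4] use two-hop inputs and suggest eigenvectors for sparser graphs. Cai and Wang [5] estimate edge probabilities before applying an invariant graph network. Here the smoothing is done by the network's own degree-normalized layers, and the rates are optimal without regularity of $W$.

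**Estimation on sparse graphs.** Issartel [9] estimates neighborhood distances at degrees above $\sqrt N$. Borgs, Chayes, Lee and Shah [10] pass that barrier for low-rank kernels by using longer paths. Chung, Saberi and Austern [11] predict links on piecewise Hölder graphons by regression on walk counts, computed by a linear GNN with random features. Their Proposition 4.1 is stated for all walk lengths at least two and $d\gg\log N$. We do not use it: its length-two case cannot hold throughout that range, since most such counts vanish when $d\ll\sqrt N$.

**Spectral methods.** The proofs of Theorems 2 and 3 use the splitting into a low-rank part and a part of small operator norm from singular value thresholding [12, 13]. The rate in Theorem 3 is the thresholding rate of Xu [13], and what is new there is that gMPNN$^{\bullet\bullet}$ attains it. The difficulty is that $P_{\hat A}$ is not diagonal in the eigenbasis of $A$ when degrees vary.

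## 6 Conclusions

This work extended the pairwise convergence theorem of [1] from dense graphs to sparse ones. Filtered networks converge at optimal rates, uniformly at polynomial degree and in mean square at logarithmic degree, and their layers recover the link probabilities. We have not treated degrees below $\log N$, the least depth needed for these rates, or the dynamics of training.

# Appendix

Appendix A fixes notation. Appendix B proves Proposition 1 and reduces convergence of the embeddings to convergence of the normalizer. Appendices C and D prove the uniform and mean-square bounds. Appendix E treats link prediction, and Appendix F proves the lower bounds.

## A Definitions and notations

We identify an $N\times N$ array $g$ with the operator whose matrix is $g/N$, so that $(gh)_{ij}=N^{-1}\sum_zg_{iz}h_{zj}$. Let $\|g\|_{\rm op}$ be its operator norm, $\|g\|_2^2=N^{-2}\sum_{i,j} g_{ij}^2$, and $\|g\|_{\max}=\max_{i,j}|g_{ij}|$. Then

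$$
\|gh\|_2,\ \|hg\|_2\le\|g\|_{\rm op}\|h\|_2,\qquad
\|g\|_2\le\sqrt{\operatorname{rank}g}\,\|g\|_{\rm op},\qquad
\|g\|_{\max}\le N\|g\|_{\rm op}.
$$

For a function $g$ on $\mathcal X^2$, let $[g]_{ij}=g(X_i,X_j)$. Let $K$ be $[W]$ with its diagonal set to zero, and let $E=\hat A-K$. Let $D$ be the operator of multiplication by $\hat d_i=d_{\hat A}(i)$. We write

$$
Sg=Dg+gD,\qquad Pg=P_{\hat A}g=S^{-1}(\hat Ag+g\hat A),\qquad \hat\sigma=P\hat A,\qquad \eta=\sqrt{\ell/d}.
$$

## B Preparation

**Proof of Proposition 1.** Let $\mathrm{cn}_{ij}$ be the number of common neighbors of $i$ and $j$. The layer of [1] replaces a zero count by one. It therefore passes $w_{ij}M_{ij}$ to the update function, where $M$ is the mean message and

$$
w_{ij}=\frac{\deg i+\deg j}{2\max(1,\mathrm{cn}_{ij})}\ge1.
$$

Appending the constant $1$ to each message also passes $w_{ij}$. The map $(u,w)\mapsto u/\max(w,1)$, clipped to a bounded box, is Lipschitz. Hence a Lipschitz layer can recover any bounded mean message. In particular, it can apply $P$ to a bounded channel.

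The first layer stores $\mathbf 1\{\mathrm{cn}_{ij}>0\}/w_{ij}=\rho\hat\sigma_{ij}\in[0,1]$. The next $\deg r$ layers compute $\rho\nu_{\hat A}$ by Horner's rule. All intermediate values are bounded by the sum of the absolute coefficients of $r$. The last $T$ layers retain this channel and apply Definition 2. Their features are bounded in terms of $\Theta,\kappa,\|f\|_\infty$, by induction on the layer. ∎

For a deterministic measurable $h:\mathcal X^3\to[-1,1]$, we call

$$
R_{ij}=\frac1N\sum_z\hat A_{jz}h(X_i,X_j,X_z)-\int W(X_j,z)h(X_i,X_j,z)\,d\mu(z)
$$

a *sampling error*. We use the same name when $K$ replaces $\hat A$, or when $i$ and $j$ are exchanged.

**Lemma 2.** If $d\ge1$, every sampling error satisfies, with an absolute constant $C$,

$$
\mathbb ER_{ij}^2\le C/d,\qquad \mathbb P\big(|R_{ij}|>C(\sqrt{t/d}+t/d)\big)\le2e^{-t}\quad(t\ge1).
$$

Consequently, if $d\ge\ell$, any collection of at most $BN^4$ sampling errors is bounded by $C_B\eta$ with probability at least $1-p/4$.

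*Proof.* Condition on $X_i,X_j$. The summands with $z\notin\{i,j\}$ are independent, and their mean is the integral. Their absolute values and second moments are at most $1/\rho$. The remaining indices contribute at most $1/d+2/N$ to the error. The variance formula, Bernstein's inequality and a union bound give the claims. ∎

We use the following consequence of [14, Corollary 3.12 and Remark 3.13]. Suppose that a symmetric $N\times N$ matrix has independent centered entries on and above the diagonal, bounded by $1$ and with variances at most $\rho$. Then its spectral norm is at most an absolute constant times $\sqrt{N\rho}+\sqrt{\log(N/p)}$, with probability at least $1-p/4$.

Apply this to $A-\rho K$ given the $X_i$, and apply Lemma 2 with $h=1$. If $C_0$ is large enough and $d\ge C_0\ell$, the event

$$
\mathcal G:\qquad \|E\|_{\rm op}\le\varepsilon:=c_*/\sqrt d,\qquad |\hat d_i-d_W(X_i)|\le C\eta,\qquad d_{\min}/2\le\hat d_i\le2\quad\text{for all }i
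$$

has probability at least $1-p/2$. Here $c_*\ge1$ is absolute. We set $C_1=4c_*/d_{\min}$ and also require $C_0\ge16C_1^2$.

On $\mathcal G$, the operator $S$ multiplies each entry by a number in $[d_{\min},4]$, and $S^{-1}g=\int_0^\infty e^{-uD}ge^{-uD}du$. Therefore

$$
\|S^{-1}g\|\le\|g\|/d_{\min}\quad\text{in each of the three norms.}\tag{1}
$$

The Markov operator $P$ is a contraction for $\|\cdot\|_{\max}$ and is self-adjoint for the inner product $\langle g,Sh\rangle$. Hence, for every polynomial $q$,

$$
\|q(P)g\|_2\le\frac2{\sqrt{d_{\min}}}\,\max_{[-1,1]}|q|\;\|g\|_2.\tag{2}
$$

The same bound holds for the reversible Markov operator $P_W$ on $L^2(\mathcal X^2)$.

**Lemma 3.** Run Definition 2 on the graph with any symmetric normalizer $\hat\nu$, and on $W$ with a deterministic symmetric normalizer $\nu$. Let $\Delta^t_{ij}$ be the sup-norm difference of the layer-$t$ features, and let $e=|\hat\nu-[\nu]|$ entrywise. Then $\Delta^t_{ij}\le C$ always. On $\mathcal G$,

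$$
\|\Delta^T\|_2\le C(\|e\|_2+\|R\|_2),\qquad
\max_{i\ne j}\Delta^T_{ij}\le C\Big(\max_{i\ne j}e_{ij}+\|R\|_{\max}+\frac1d\Big),
$$

where each $R_{ij}$ is a sum of at most $C$ absolute sampling errors. The constants do not depend on the normalizers.

*Proof.* Each layer averages messages and divides by at least $\kappa$. By induction, all features and messages are bounded by $C$.

In the mean message on the graph, replace the graph features by the sampled continuous features. This changes it by at most $C(\Delta^{t-1}+P\Delta^{t-1})_{ij}$. After the replacement, the two sums in the numerator and the two degrees in the denominator differ from their continuous versions, coordinatewise, by bounded multiples of sampling errors. Both denominators are at least $d_{\min}$. Finally, $u\mapsto1/\max(u,\kappa)$ is bounded and Lipschitz. Thus, entrywise,

$$
\Delta^t\le C(\Delta^{t-1}+P\Delta^{t-1}+e+R),\qquad \Delta^0=0 .
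$$

The first bound follows from (2). For the second, $P$ moves an off-diagonal pair to the diagonal with probability at most $2/(d\,d_{\min})$. Diagonal errors therefore contribute at most $C/d$ per layer. ∎

## C Proof of Theorem 1 and Proposition 2(a)

Define the symmetric arrays $Z_0=E$ and $Z_{j+1}=S^{-1}(EZ_j+Z_jE)$. They collect the terms that contain only noise. The next lemma controls all other terms entrywise.

**Lemma 4.** Fix $n_0$ and let $d\ge C_0\ell$. On $\mathcal G$, outside an event of probability $p/4$,

$$
\big\|P^n\hat A-[P_W^nW]-Z_n\big\|_{\max}\le C_{n_0}\eta\qquad(1\le n\le n_0).
$$

*Proof.* We use Lemma 2 for $O_{n_0,d_{\min}}(N^4)$ sampling errors, which are specified below.

*The signal.* For symmetric $g$ bounded by $1$, the numerator and denominator of $P[g]$ differ from those of $[P_Wg]$ by sampling errors. Thus $\|P[g]-[P_Wg]\|_{\max}\le C\eta$. Apply this to $g=P_W^jW$ for $j<n$, and telescope using the contraction property of $P$. The array $K-[W]$ is diagonal and bounded by $1$, so $\|P(K-[W])\|_{\max}\le C/d$. Hence

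$$
\|P^nK-[P_W^nW]\|_{\max}\le C_{n_0}\eta .
$$

*The noise.* Since $PZ_j=Z_{j+1}+S^{-1}(KZ_j+Z_jK)$,

$$
P^nE=Z_n+\sum_{j<n}P^{n-1-j}S^{-1}(KZ_j+Z_jK).
$$

By symmetry, it remains to prove $\|KZ_j\|_{\max}\le C_{n_0}\eta$.

Put $\varphi_u(s)=e^{-u(s-d_{\min}/4)}$ and $\Lambda_u=\varphi_u(D)$. Then $\Lambda_u\Lambda_v=\Lambda_{u+v}$ and

$$
S^{-1}g=\int_0^\infty e^{-ud_{\min}/2}\Lambda_ug\Lambda_u\,du .
$$

So $Z_j$ is an integral of products $\Lambda_{u_0}E\Lambda_{u_1}\cdots E\Lambda_{u_{j+1}}$ against a positive measure of mass $(4/d_{\min})^j$. Right multiplication by $\Lambda_u$ does not increase $\|\cdot\|_{\max}$. Right multiplication by $E$ increases it by a factor of at most $\max_i\hat d_i+1\le3$. It therefore suffices to show

$$
\sup_{u\ge0}\|K\Lambda_uE\|_{\max}\le C_{n_0}\eta.\tag{3}
$$

Changing each diagonal value of $\Lambda_u$ by at most $\theta$ changes $K\Lambda_uE$ by at most $3\theta$ entrywise. On $[d_{\min}/2,\infty)$, the functions $\varphi_u$ are $(4/d_{\min})$-Lipschitz, uniformly in $u$. So we may replace $\hat d_z$ by $d_W(X_z)$ at a cost of $C\eta$.

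For fixed $u$, each resulting entry is within $1/d$ of a difference of two sampling errors with $h(x,y,z)=W(x,z)\varphi_u(d_W(z))$. Finally, $\varphi_u(d_W(z))$ is $1$-Lipschitz in $u$, and is at most $1/N$ for $u\ge(4/d_{\min})\log N$. A grid of mesh $1/N$ up to this value has $O(N\log N)$ points, and Lemma 2 on this grid gives (3). ∎

**Proof of Theorem 1.** On $\mathcal G$, inequality (1) gives

$$
\|Z_n\|_{\max}\le N\|Z_n\|_{\rm op}\le N(2/d_{\min})^n\varepsilon^{n+1}.\tag{4}
$$

The normalizer $r(P)P\hat A$ is a linear combination of the arrays $P^n\hat A$ with $m+1\le n\le1+\deg r$. By Lemma 4 and (4), it is within $C_r(\eta+Nd^{-1-m/2})$ of $[\nu_W]$ entrywise. Apply Lemma 3, and bound $\|R\|_{\max}$ by Lemma 2. The total failure probability is at most $p/2+p/4+p/4$. ∎

**Proof of Proposition 2(a).** Let $\gamma=\sqrt{N\ell}/d\ge\eta$. The features are bounded, so we may assume $\gamma\le1$. Given the latent variables and $i\ne j$, the products $E_{iz}E_{zj}$ are independent and centered. Their absolute values and variances are at most $\rho^{-2}$. By Bernstein's inequality and a union bound, with probability at least $1-p/8$,

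$$
\max_{i\ne j}|(E^2)_{ij}|\le C(\gamma+\gamma^2).
$$

Since $Z_1=2S^{-1}E^2$, Lemma 4 with $n=1$ bounds the off-diagonal error of the normalizer by $C\gamma$. Conclude by Lemma 3, using Lemma 2 with $p/2$ in place of $p$. ∎

## D Proof of Theorem 2

**Proof of Lemma 1.** We combine two classical devices, the Fejér kernel and majority amplification. For $\lambda=\sin\theta$, let

$$
b(\lambda)=1-\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2=\frac2{n^2}\sum_{k,l=1}^n\sin^2((k-l)\theta).
$$

This is a polynomial in $\lambda$ of degree at most $2(n-1)$. The first expression gives $0\le b\le1$ and $1-b\le(n\lambda)^{-2}$. The second, with $|\sin j\theta|\le|j\lambda|$, gives $b\le(n^2-1)\lambda^2/3$. Define

$$
r=\sum_{k\ge m/2}\binom mk b^k(1-b)^{m-k}.
$$

Then $0\le r\le1$ and $r\le2^mb^{m/2}\le(|\lambda|/\tau)^m$. Markov's inequality for a $\mathrm{Binomial}(m,1-b)$ variable gives $1-r\le2(1-b)\le8\tau^2/\lambda^2$. Hence $|\lambda|(1-r)\le\min(|\lambda|,8\tau^2/|\lambda|)\le3\tau$. ∎

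In general, passing from $\|\cdot\|_{\rm op}$ to $\|\cdot\|_2$ costs a factor $\sqrt N$. The key step is that filtering reduces this cost to the square root of the number of large eigenvalues of $K$, plus a term that decays exponentially in $m$.

**Lemma 5.** Let $r=r_{\tau,m}$ and $\beta\le1/2$. Let $k$ be the number of eigenvalues of $K$ with absolute value greater than $\varepsilon$. On $\mathcal G$, every array $Y$ satisfies

$$
\|r(P)Y\|_2\le C\big(\sqrt k+\beta^m\sqrt N\big)\|Y\|_{\rm op}.
$$

*Proof.* Let $\Pi$ project onto the corresponding eigenvectors, and let $Q=I-\Pi$. Then $\|\hat AQ\|_{\rm op}\le\|KQ\|_{\rm op}+\|E\|_{\rm op}\le2\varepsilon$. Define $Y_0=Y$ and $Y_{j+1}=P(QY_jQ)$. By (1),

$$
\|Y_j\|_{\rm op}\le(4\varepsilon/d_{\min})^j\|Y\|_{\rm op}=(\beta\tau)^j\|Y\|_{\rm op}.
$$

The part removed at step $j$ is $V_j=Y_j-QY_jQ=\Pi Y_j+QY_j\Pi$. It satisfies $\|V_j\|_2\le2\sqrt k\|Y_j\|_{\rm op}$.

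For $0\le j\le m$, Lemma 1 shows that $r_j=r/\lambda^j$ is a polynomial bounded by $\tau^{-j}$ on $[-1,1]$. For $j<m$, we have $r_j(P)Y_j=r_j(P)V_j+r_{j+1}(P)Y_{j+1}$. Therefore

$$
r(P)Y=\sum_{j<m}r_j(P)V_j+r_m(P)Y_m .
$$

By (2), the $j$-th summand has norm at most $C\beta^j\sqrt k\|Y\|_{\rm op}$, and the last term has norm at most $C\beta^m\sqrt N\|Y\|_{\rm op}$. Summing the geometric series proves the lemma. ∎

**Proof of Theorem 2.** Take $p=1/N$ and work on $\mathcal G$. Note that $\tau\ge\varepsilon\ge d^{-1/2}\ge N^{-1/2}$. Put $\sigma_0=2S^{-1}K^2$ and $J=S^{-1}(KE+EK)$. Then

$$
PK=\sigma_0+J,\qquad \hat\sigma=PK+J+2S^{-1}E^2,
$$

and so

$$
r(P)\hat\sigma-\sigma_0=-(I-r(P))PK+(I+r(P))J+2r(P)S^{-1}E^2 .
$$

We bound the three terms in $\|\cdot\|_2$, using $\|K\|_2\le1$.

- The first is at most $C\tau$, by (2) and Lemma 1.
- The second is at most $C\|E\|_{\rm op}\|K\|_2\le C\varepsilon$.
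- For the third, $k\le\|K\|_2^2/\varepsilon^2\le\varepsilon^{-2}$ and $\|S^{-1}E^2\|_{\rm op}\le C\varepsilon^2$. Lemma 5 bounds it by $C(\varepsilon+\beta^m\sqrt N/d)$.

The numerator and denominator of $\sigma_0$ differ from those of $[\sigma_W]$ by sampling errors and $O(1/N)$. Thus Lemma 2 gives $\mathbb E\,\mathbf 1_{\mathcal G}\|\sigma_0-[\sigma_W]\|_2^2\le C/d$.

Apply Lemma 3 with $\hat\nu=r(P)\hat\sigma$ and $\nu=\sigma_W$, and use $\mathbb E\|R\|_2^2\le C/d$. This gives the claimed bound for $\mathbb E\,\mathbf 1_{\mathcal G}\delta_2^2$. The complement of $\mathcal G$ contributes at most $C/N$, since $\delta_2\le C$.

For the last assertion, $C_0\ge16C_1^2$ ensures $n\ge1$. Then $2C_1/\sqrt d\le\tau\le4C_1/\sqrt d$ and $\beta^m\le1/N$. ∎

## E Proof of the link prediction results

**Proof of Theorem 3.** Again take $p=1/N$ and work on $\mathcal G$. We first bound the bias, starting from the identity $\hat A=PD$ and truncating $D$.

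Let $\Pi'$ be any orthogonal projection of rank at most $k'$, and let $Q'=I-\Pi'$. Put

$$
g=D-Q'DQ'=\Pi'D+Q'D\Pi'.
$$

Then $\|g\|_2\le4\sqrt{k'}$, and direct expansion gives

$$
S(K-Pg)=KQ'DQ'+Q'DQ'K-Eg-gE .
$$

Write $K=(K-Pg)+Pg$. By (1), (2), Lemma 1 and $\varepsilon\le\tau$,

$$
\|(I-r(P))K\|_2\le C\big(\|KQ'\|_2+\tau\sqrt{k'}\big).\tag{5}
$$

Now let $k'$ count the eigenvalues of $W$ with $|\lambda_a|>\tau$, and index these first. The same computation applies on $L^2(\mathcal X)$, with $K=W$, $E=0$, and $\Pi'$ their spectral projection. It proves the first assertion, since

$$
\omega_W(\tau)^2=k'\tau^2+\sum_{a>k'}\lambda_a^2 .
$$

For the graph, let $W_\tau(x,y)=\sum_{a\le k'}\lambda_a\phi_a(x)\phi_a(y)$, with orthonormal eigenfunctions $\phi_a$. Bessel's inequality gives $\sum_a\lambda_a^2\phi_a(x)^2\le1$ almost everywhere. By Cauchy–Schwarz, $W_\tau(x,x)^2\le\sum_{a\le k'}\phi_a(x)^2$. Treating off-diagonal and diagonal entries separately, $\zeta=\|K-[W_\tau]\|_2$ therefore satisfies

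$$
\mathbb E\zeta^2\le\sum_{a>k'}\lambda_a^2+k'/N\le\omega_W(\tau)^2 .
$$

Let $\Pi'$ project onto the range of $[W_\tau]$, so that $\|KQ'\|_2\le\zeta$. The Eckart–Young theorem gives $(k-k')\varepsilon^2\le\zeta^2$, and hence $\varepsilon\sqrt k\le\tau\sqrt{k'}+\zeta$. Combining (5) with Lemma 5 for $Y=E$ yields

$$
\|r(P)\hat A-K\|_2\le C\big(\zeta+\tau\sqrt{k'}+\beta^m\sqrt{N/d}\big).
$$

Clipping does not increase this error. After clipping, the diagonal and the complement of $\mathcal G$ add at most $CN^{-1/2}$ to the root-mean-square error. This term is absorbed, because the largest eigenvalue of $W$ is at least $d_{\min}$, so that $\omega_W(\tau)\ge d_{\min}\tau\ge d_{\min}N^{-1/2}$. ∎

**Proof of Corollary 1.** The block-constant kernels form a finite-dimensional space $\mathcal V$. It contains $W$ and is invariant under $P_W$, which is self-adjoint for the weighted inner product. The kernels $r_{\tau,1}(P_W)W$ lie in $P_W\mathcal V$ and tend to $W$ as $\tau\to0$, by Theorem 3. Hence $W\in P_W\mathcal V$, so $W$ is a combination of eigenvectors with nonzero eigenvalues.

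Choose $m\ge2/\alpha$. By interpolation, choose $r$ divisible by $\lambda^m$ and equal to $1$ at these eigenvalues. Then $r(P_W)W=W$ and $r(P_W)\sigma_W=\sigma_W$, so $\Theta_W^r=\Theta_W$. Theorem 1 bounds $\delta_\infty$. On the same event, Lemma 4 and (4) give

$$
\|\hat W-[W]\|_{\max}\le C_r(\eta+Nd^{-(m+1)/2})\le2C_r\eta .\qquad∎
$$

## F Proof of the hardness results

Every graphon below has constant degree $1/2$ and $\sigma_W=2c_W\in[1/4,1]$. Thus $\Theta^\circ_W=\sigma_W$.

**Proof of Proposition 2(b).** By exchangeability, it suffices to consider the pair $(1,2)$. Its number of common neighbors is $\mathrm{Binomial}(N-2,\rho^2/4)$. Passing to subsequences, we may assume that $d^2/N$ is bounded or tends to infinity.

In the first case, the count is zero with probability bounded below. The output is then $1/4$ or $1$, while the limit is $1/2$.

In the second case, $\hat d_1+\hat d_2=1+O_{\mathbb P}(d^{-1/2})$, and $d^{-1/2}=o(\sqrt N/d)$ because $\rho\to0$. The central limit theorem gives $(d/\sqrt N)(\hat\sigma_{12}-1/2)\Rightarrow\mathcal N(0,1)$. Clipping is inactive with probability tending to one, and Fatou's lemma completes the proof. ∎

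**Proof of Theorem 4(a).** A latent point is a pair $(a,b)$ of one of two equally likely types. For type I, $a$ is uniform on $[-1/4,1/4)$ and $b=0$. For type II, $a=0$ and $b$ is a uniform sign. Let

$$
W=\tfrac12+ab'+ba',\qquad\text{so that}\qquad\sigma_W=\tfrac12+aa'+bb'/48 .
$$

On powers of $W$, the operator $P_W$ acts as multiplication by $2W$. Since $W$ has finite rank, we can choose $r$ divisible by $\lambda^m$ and equal to $1$ at each nonzero eigenvalue of $2W$. This filter leaves $\sigma_W$ unchanged.

Fix an integer $L$, put $\theta=1/(4L)$, and cut $[-1/4,1/4)$ into $L$ intervals of length $2\theta$. For a type I node, write $a=a^\circ+\xi\theta$, where $a^\circ$ lies in the left half of its interval and $\xi$ is an independent fair bit. Reveal all latent information except the bits of the odd-numbered type I nodes.

A hidden bit $\xi_i$ affects only the edges from $i$ to type II nodes. These edge sets are disjoint, so we obtain independent testing problems. In each, the Kullback–Leibler divergence is at most $16d\theta^2$, because $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$. The Bretagnolle–Huber inequality [15, Chapter 2] states that a test between two equally likely laws errs with probability at least $e^{-\mathrm{KL}}/4$.

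Call $(i,i+1)$, with $i$ odd, *useful* if both nodes have type I and $|a_{i+1}|\ge1/8$. These events are revealed, are independent, and have probability $1/8$. For a useful pair, the two possible values of $\sigma_W$ differ by at least $\theta/8$. An estimate with error below $\theta/16$ therefore identifies $\xi_i$.

With $L=\lceil\sqrt d\rceil$, the divergence is at most $1$. The expected squared error at $(1,2)$ is then at least $(\theta/16)^2/(32e)\ge c/d$. Relabeling gives the same bound at every pair.

With $L=\lceil\sqrt{2d/\log N}\rceil$, the divergence is at most $\frac12\log N$. In a product of independent tests, the best probability of being right in all of them is the product of the best individual probabilities. So all useful bits are identified with probability at most

$$
(1-N^{-1/2}/32)^{\lfloor N/2\rfloor}\to0 .
$$

Finally, $d\ge\log N$ gives $\theta/16\ge\sqrt{\log N/d}/192$. ∎

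**Proof of Theorem 4(b).** With probability $1/2$, a latent point is a pair $(k,s)$, where $k\ge1$ has probability $2^{-k}$ and $s$ is an independent uniform sign. Otherwise it is a sequence $b=(b_1,b_2,\dots)$ of independent uniform signs. Let $W((k,s),b)=1/2+sb_k/4$, and let $W=1/2$ within each type. Then

$$
\sigma_W((k,s),(k,s'))=\tfrac12+ss'/16 .
$$

Choose $k$ with $N2^{-k-1}\in[1,2)$. With probability bounded below, exactly two nodes $i,j$ have index $k$. On this event, reveal all latent information except their signs $s,s'$ and the $k$-th coordinates of the sequences.

The only observations that carry information about $(s,s')$ are the pairs $(A_{iz},A_{jz})$ for sequence nodes $z$. Given $(s,s')$, these pairs are independent. Each has $\mathrm{Ber}(\rho/2)$ marginals and equals $(1,1)$ with probability at most $\rho^2$. Changing $(s,s')$ therefore changes the law of each pair by at most $2\rho^2$ in total variation, and their joint law by at most $2N\rho^2=o(1)$.

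Every guess of $ss'$ thus errs with probability $1/2-o(1)$. An estimate with error below $1/16$ would determine $ss'$. ∎

**Proof of Theorem 4(c).** We use the standard locality argument for sparse block models (see [16]). Let $I$ be the set of nodes within distance $T+\deg r$ of $\{1,2\}$. Let the *view* be the graph consisting of nodes $1,2$ and all edges that meet $I$. The embedding of $(1,2)$ is a function of the view.

By counting paths, the view has expected size $N^{o(1)}$, and it connects $1$ to $2$ with probability at most $N^{-1+o(1)}$. So, with probability $1-o(1)$, it has at most $N^{1/4}$ nodes and places $1$ and $2$ in different components.

Fix such a view $H$, with $v$ nodes, and fix signs $s$ on its nodes. The required non-edges inside $H$ have probability $1-O(\rho\sqrt N)=1-o(1)$. After averaging over its own sign, each outside node independently avoids $I$ with probability $1-\rho|I|/2+O(\rho^2\sqrt N)$. Since $\rho^2N^{3/2}\to0$, we have, uniformly in $H$ and $s$,

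$$
\mathbb P(H,s)=(1+o(1))\,2^{-v}\Big(1-\frac{\rho|I|}2\Big)^{N-v}\prod_{\{x,y\}\in H}\rho W(s_x,s_y).
$$

Flipping all signs in the component of node $2$ preserves the product and reverses $s_1s_2$. Summing over $s$ gives

$$
\mathbb P(H,\ X_1=X_2)=(1+o(1))\,\mathbb P(H,\ X_1\ne X_2).
$$

Summing over $H$ shows that the two conditional laws of the view, and hence of the embedding, have total variation distance $o(1)$. ∎
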